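\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{rem}{\textbf{Remark}}
\newtheorem{exa}{\textbf{Example}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}

\begin{document}
\pagestyle{plain}
\mainmatter

\title{Minimum Storage Regenerating Codes with Linear Sub-Packetization beyond the Scalar Length Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A linear $\{n,k,d\}$ minimum storage regenerating (MSR) code in which each helper sends $\beta$ symbols has sub-packetization $l=r\beta$, where $r=d-k+1$. Scalar codes ($\beta=1$) satisfy $k\le r+2$, and to our knowledge all earlier constructions with $k\ge r+3$ have $l\ge r^2$. We show that this jump is unnecessary. Write $k=r+e+1$, so that $d=2k-2-e$. First, whenever $1\le e\le r$ and $e$ divides $r$ or $r-1$, we construct MSR codes with $\beta=2e-1$, for every $n>d$ and over every sufficiently large finite field of odd characteristic. Every node is repaired exactly from any $d$ others. Second, for $r>(2e-2)^3$ we prove that no smaller $\beta$ is possible for sufficiently long linear codes in which, as in ours, a helper's message does not depend on the choice of the other helpers. Finally, for $r\ge e^5$ every linear MSR code has $\beta\ge e$, without either restriction.
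\end{abstract}

\section{INTRODUCTION}

A distributed storage system has to survive the loss of many nodes, and it has to replace a single lost node cheaply. Regenerating codes \cite{Dimakis} meet both demands by cutting the content of a node into small pieces. This paper concerns how many pieces are needed once the rate $k/(d+1)$ passes one half.

\subsection{Regenerating Codes}

An $\{n,k,d\}$ regenerating code stores $l$ symbols of a finite field $\F$ on each of $n$ nodes. Any $k$ nodes determine the file, and a failed node is rebuilt from $\beta$ symbols sent by each of any $d$ helpers. At the minimum storage point the file has $kl$ symbols and
\begin{equation}
l=r\beta,\qquad r=d-k+1 .
\end{equation}
The number $l$ is the \emph{sub-packetization}, and $k$ is the \emph{systematic-length}. When $d=n-1$, $r$ is the number of parity nodes. In this paper an MSR code is linear and repairs every node exactly by linear operations. A code that repairs only its $k$ systematic nodes in this way is called \emph{systematic-repair}.

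\subsection{Minimum Storage Regenerating Codes}

The product-matrix codes of Rashmi, Shah and Kumar \cite{RSK} have $\beta=1$ and exist for $k\le r+1$ and every $n$. Shah et al. \cite{Shah} prove that $\beta=1$ forces $d\ge 2k-3$, that is, $k\le r+2$.

Past this point the known constructions are much larger. The systematic-repair codes of Wang, Tamo and Bruck \cite{WTB} have $l=r^{\lceil k/(r+1)\rceil}$, and the MSR codes of Li et al. \cite{LWHY} have $l=r^{\lceil n/(r+1)\rceil}$. Duursma and Wang \cite{DW} extend product-matrix codes by multilinear algebra. Their third-order code has $l=r(2r-1)$ for $k\le 2r+1$ and every $n$. Its existence for all $r$ was proved recently by Wang et al. \cite{Wang26}. In all these families, $k=r+3$ already costs $l\ge r^2$.

\subsection{Existing Upper Bounds on Systematic-Length}

Tamo, Wang and Bruck \cite{TWB} asked how large $k$ can be for given $l$ and $r$. Their bound was improved by Goparaju, Tamo and Calderbank \cite{GTC}, and then by Huang, Parampalli and Xian \cite{HPX}. Alrabiah and Guruswami \cite{AG} later proved $k\le 4r\ln l+1$.

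Our starting point is \cite{HPX}. Its quadratic bound recovers $k\le r+2$ at $l=r$, and its final bound is refined in the range $r<l<r^2$. The authors point out that constructing MSR codes in this range is open. Copies of a scalar code can of course be stacked, so the real question is whether the range contains codes with $k>r+2$, and how large $k$ can be. The bounds above do not even decide whether a constant $\beta$ allows $k=2r$.

\subsection{Our Contribution}

Write
\begin{equation}\label{param}
k=r+e+1,\qquad d=2r+e=2k-2-e .
\end{equation}
Thus $e$ measures the distance from the product-matrix codes. Call $e$ \emph{admissible} for $r$ if $1\le e\le r$ and $e$ divides $r$ or $r-1$. Following \cite{HPXsec}, call a code \emph{stable} if the message from a helper to a failed node does not depend on the other helpers chosen.

First, for every admissible $e$ and every $n>d$ we construct a stable MSR code with
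\begin{equation}
\beta=2e-1,\qquad l=(2e-1)r,
\end{equation}
over every sufficiently large finite field of odd characteristic (Theorem~\ref{main}). For fixed $e$, the download per helper does not grow with $k$. The family runs from scalar codes with $d=2k-3$ at $e=1$ to the Duursma--Wang parameters at $e=r$. For example, $d=2k-4$ is attained with $\beta=3$ for every $k\ge5$.

The construction starts from the encoder of \cite{DW}, in the polynomial form used in \cite{Wang26}, where a node holds a symmetric polynomial in two variables. The new step is to choose the parameters so that each node may keep only the restriction of its polynomial to a curve of degree $\beta$. The curves of two nodes meet in $\beta$ points, and the values there are the repair data.

Second, for $r>\beta^3$ we prove that every sufficiently long stable MSR code satisfies
\begin{equation}
k\le r+\frac{\beta+3}{2}
\end{equation}
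(Theorem~\ref{long}). Our codes meet this bound with equality.

Finally, for $r\ge(\beta+1)^5$ we prove $k\le r+\beta+1$ for every MSR code, whatever its length and whether or not it is stable (Theorem~\ref{all}).

\begin{exa}
Let $r=16$ and $e=2$, so that $k=19$ and $d=34$. The MSR codes of \cite{DW,Wang26} have $l=496$, and the systematic-repair code of \cite{WTB} has $l=256$. Ours has $l=48$. No stable family with arbitrarily large $n$ has smaller $l$.
\end{exa}

Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering
\caption{Systematic-Length and Sub-Packetization for $k\le 2r+2$.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Citation & Result & Scope\\ \hline
\cite{RSK} & $k=r+1$, $l=r$ & every $n$\\ \hline
\cite{Shah,HPX} & $k\le r+2$ & $l=r$\\ \hline
\cite{WTB} & $k=2r+2$, $l=r^2$ & systematic-repair, $n=d+1$\\ \hline
\cite{DW,Wang26} & $k=2r+1$, $l=(2r-1)r$ & every $n$\\ \hline
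Theorem \ref{main} & $k=r+e+1$, $l=(2e-1)r$ & $e$ admissible, every $n$\\ \hline
Theorem \ref{long} & $k\le r+(\beta+3)/2$ & $r>\beta^3$, stable, $n$ large\\ \hline
Theorem \ref{all} & $k\le r+\beta+1$ & $r\ge(\beta+1)^5$\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}

Section 2 fixes notation and recalls interference alignment. Section 3 constructs the codes, Section 4 proves the upper bounds, and Section 5 concludes. The rank computation needed in Section 3 is carried out in the Appendix.

\section{PRELIMINARIES}

\subsection{System Setting}

Node $j$ stores a column vector $W_j\in\F^l$. To repair node $i$, it sends $\bS_{i,j}W_j$, where $\bS_{i,j}$ is a $\beta\times l$ matrix. The row space of $\bS_{i,j}$ is a \emph{repair subspace}. It is determined by $i$ and $j$ if the code is stable. Any MSR code becomes stable when restricted to $d+1$ of its nodes, since there is then no choice of helpers.

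\subsection{Interference Alignment}

The next lemma is a version of the standard alignment conditions \cite{Shah,TWB,AG}. Because every node can be repaired, it applies to every small set of nodes.

\begin{lemma}\label{align}
In a stable MSR code, fix a node $0$, and let $H_i\subseteq\F^l$ be the row space of $\bS_{i,0}$. Let $A$ be a set of at most $k-1$ other nodes, and let $i\in A$. Then $\dim H_i=\beta$, and there are linear maps $\Phi_1,\dots,\Phi_r$ of $\F^l$ such that
\begin{equation}\label{ia}
\Phi_u(H_j)\subseteq H_j\quad(j\in A\setminus\{i\}),\qquad \bigoplus_{u=1}^r\Phi_u(H_i)=\F^l .
\end{equation}
\end{lemma}

\begin{proof}
Extend $A\cup\{0\}$ to a set $K$ of $k$ nodes, regarded as systematic. Choose $r$ further nodes $p_1,\dots,p_r$, and write $W_{p_u}=\sum_{j\in K}\bC_{u,j}W_j$. Each $\bC_{u,j}$ is invertible, because any $k$ nodes determine the file.

Let $a\in K$, and let $\mathbf{M}_j$ be the $l\times l$ matrix obtained by stacking $\bS_{a,p_u}\bC_{u,j}$ for $u\in[1,r]$. Files supported on node $a$ show that $\mathbf{M}_a$ is invertible. Let $j\in K\setminus\{a\}$ and $\bS_{a,j}W_j=0$. Put $W_a=-\mathbf{M}_a^{-1}\mathbf{M}_jW_j$ and set the other systematic nodes to zero. All messages to $a$ vanish, so $W_a=0$ and $\mathbf{M}_jW_j=0$. Since $\bS_{a,p_u}$ has rank $\beta$, the matrices $\bS_{a,p_u}\bC_{u,j}$ and $\bS_{a,j}$ have the same row space, of dimension $\beta$.

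Define $\Phi_u(v)=v\,\bC_{u,0}^{-1}\bC_{u,i}\bC_{1,i}^{-1}\bC_{1,0}$. The equality of row spaces gives the first part of (\ref{ia}), and the invertibility of $\mathbf{M}_i$ for $a=i$ gives the second. \hfill$\blacksquare$
\end{proof}

For $\mathbf{a}\in\F^r$ write $\Phi_{\mathbf a}=\sum_u a_u\Phi_u$. The direct sum in (\ref{ia}) says that
\begin{equation}\label{inj}
\mathbf a\otimes v\longmapsto\Phi_{\mathbf a}(v)\quad\text{is injective on }\F^r\otimes H_i .
\end{equation}

\subsection{Symmetric Polynomials}

Let $\cP_m(a)$ be the space of symmetric polynomials in $m$ variables with degree at most $a$ in each variable, and let $\cP_m(-1)=0$. Then $\dim\cP_m(a)=\binom{a+m}{m}$. Substituting a constant for one variable maps $\cP_m(a)$ onto $\cP_{m-1}(a)$. To see this, translate the constant to $0$ and use the monomial symmetric polynomials.

\section{CODES WITH LINEAR SUB-PACKETIZATION}

\begin{theorem}\label{main}
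Let $e$ be admissible for $r$, let $k=r+e+1$ and $d=2r+e$, and let $n>d$. Over every finite field $\F$ of odd characteristic with
\begin{equation}\label{size}
|\F|>2dk^2n\binom{n-1}{d}+(3k+3)\binom n3,
\end{equation}
there is a stable $\{n,k,d\}$ MSR code with $\beta=2e-1$ and $l=(2e-1)r$.
\end{theorem}

We define the code, prove that it is maximum distance separable (MDS), reduce repair to a rank condition, and show that the condition can be met. Divisibility is used only in the last step. Throughout, put
\[
\beta=2e-1,\qquad s=k-3=r+e-2 .
\]
Note that $s-\beta=r-e-1\ge-1$.

\subsection{The Construction}

The parameters are a triple $\bx(t)\in\F[t]^3$ of polynomials of degree at most $\beta+2$, and points $t_1,\dots,t_n\in\F$. We require that
\begin{equation}\label{three}
\text{any three of }\bx(t_1),\dots,\bx(t_n)\text{ are linearly independent.}
\end{equation}
In particular the points are distinct. Define
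\[
V(t,y,z)=(t-y)(t-z)(y-z),\qquad
\Delta(t,y,z)=\frac{\det\big(\bx(t),\bx(y),\bx(z)\big)}{V(t,y,z)} .
\]
Then $\Delta\in\cP_3(\beta)$, and $\Delta(t_a,t_b,t_c)\ne0$ for distinct nodes $a,b,c$.

\medskip
\textbf{Storage}: For $\bG\in\cP_3(s)^3$, put
\[
C_h(y,z)=\bx(t_h)\cdot\bG(t_h,y,z)\in\cP_2(s).
\]
Node $h$ stores the class of $C_h$ in the quotient
\begin{equation}\label{store}
\cP_2(s)\big/\Delta(t_h,y,z)\,\cP_2(s-\beta).
\end{equation}
The code consists of all $n$-tuples of classes obtained in this way. The dimension of (\ref{store}) is
\[
l=\binom{s+2}{2}-\binom{s-\beta+2}{2}=\frac{\beta(2s+3-\beta)}{2}=r\beta .
\]

\textbf{Repair data}: Helper $h$ sends to a failed node $f$ the class of $C_h(t_f,z)$ in
\begin{equation}\label{send}
\cP_1(s)\big/\Delta(t_h,t_f,z)\,\cP_1(s-\beta).
\end{equation}
This is a linear function of the stored class, and it depends only on $h$ and $f$. The space (\ref{send}) has dimension $\beta$.

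\subsection{The MDS Property}

The first lemma is the reconstruction property of \cite{DW}, before any quotient is taken.

\begin{lemma}\label{cover}
For any set $K$ of $k$ nodes, the map $\bG\mapsto(C_h)_{h\in K}$ is a bijection from $\cP_3(s)^3$ to $\cP_2(s)^k$.
\end{lemma}

\begin{proof}
Suppose that $C_h=0$ for $h\in K$. For distinct $a,b,c\in K$, symmetry makes $\bG(t_a,t_b,t_c)$ orthogonal to $\bx(t_a)$, $\bx(t_b)$ and $\bx(t_c)$, so it is zero by (\ref{three}). Thus $\bG(t_a,t_b,z)$ has $s+1$ roots and vanishes. Repeating the argument in the other two variables gives $\bG=0$. The dimensions agree, since $3\binom{s+3}{3}=k\binom{s+2}{2}$. \hfill$\blacksquare$
\end{proof}

The second lemma shows that the parts discarded by the different nodes fit together into a subcode.

\begin{lemma}\label{sub}
Let $K$ be a set of $k$ nodes, and let $U_h\in\cP_2(s-\beta)$ for $h\in K$. There is a $\bG\in\cP_3(s)^3$ for which every node stores zero and $C_h=\Delta(t_h,y,z)U_h$ for all $h\in K$.
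\end{lemma}

\begin{proof}
By interpolation there is a polynomial $P(t;y,z)$, of degree at most $k-1=s+2$ in $t$ and with coefficients in $\cP_2(s-\beta)$, such that $P(t_h;y,z)=U_h$ for $h\in K$. Using the cross product, form
\[
P(t;y,z)\,\bx(y)\times\bx(z)+P(y;z,t)\,\bx(z)\times\bx(t)+P(z;t,y)\,\bx(t)\times\bx(y).
\]
This expression is alternating in $t,y,z$. Its degree in each variable is at most $s+2$, because $(s-\beta)+(\beta+2)=s+2$. Hence it equals $V\bG$ for some $\bG\in\cP_3(s)^3$. The last two terms are orthogonal to $\bx(t)$, so
\[
\bx(t)\cdot\bG(t,y,z)=\Delta(t,y,z)P(t;y,z).
\]
Substituting $t=t_h$ proves both assertions. \hfill$\blacksquare$
\end{proof}

\begin{corollary}\label{mds}
The contents of any $k$ nodes take arbitrary values and determine the contents of all nodes. In particular the file size is $kl$.
\end{corollary}

\begin{proof}
The values are arbitrary by Lemma~\ref{cover}. Suppose that $k$ nodes store zero. By the injectivity in Lemma~\ref{cover}, $\bG$ is one of the triples given by Lemma~\ref{sub}. So every node stores zero. \hfill$\blacksquare$
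\end{proof}

\subsection{A Criterion for Repair}

\begin{lemma}\label{crit}
Fix a failed node $f$ and $d$ helpers. If the map from $\bG$ to the $d\beta$ transmitted symbols is surjective, then the content of $f$ is a linear function of these symbols.
\end{lemma}

\begin{proof}
Let $A$ consist of $k-1=s+2$ of the helpers. We claim that if $f$ stores zero and the helpers in $A$ send zero, then all helpers send zero.

Under this hypothesis $C_f=\Delta(t_f,y,z)U_f$ with $U_f\in\cP_2(s-\beta)$. For $h\in A$ we have $C_h(t_f,z)=\Delta(t_h,t_f,z)U_h(t_f,z)$ for some $U_h\in\cP_2(s-\beta)$, since substitution is surjective. Subtracting the triple given by Lemma~\ref{sub} changes no stored class. We may therefore assume that $C_f=0$ and that $C_h(t_f,z)=0$ for $h\in A$. For distinct $a,b\in A$, the vector $\bG(t_f,t_a,t_b)$ is now orthogonal to $\bx(t_f)$, $\bx(t_a)$ and $\bx(t_b)$, so it is zero. Counting roots gives $\bG(t_f,y,z)=0$, which proves the claim.

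Consequently, the $d\beta$ transmitted symbols are a linear function of the content of $f$ together with the messages from $A$. These comprise $l+(k-1)\beta=d\beta$ symbols. A surjective linear map between spaces of equal dimension is invertible. \hfill$\blacksquare$
\end{proof}

\subsection{Choice of the Parameters}

We verify the criterion first in a model with more freedom. Let $\varphi$ be monic of degree $2e$, and put
\[
D(y,z)=\frac{\varphi(y)-\varphi(z)}{y-z},
\]
which is monic of degree $\beta$ in $z$. To a pair $(t,w)$ of field elements attach the \emph{model message}
\begin{equation}\label{model}
G_1(t,z)+\varphi(t)G_2(t,z)+wG_3(t,z)\ \bmod D(t,z),\qquad G_1,G_2,G_3\in\cP_2(s).
\end{equation}
Call a list of $d$ pairs \emph{independent} if its $d$ model messages can be prescribed arbitrarily. The matrix of this map has entries that are polynomials in the pairs.

\begin{lemma}\label{rank}
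Let $e$ be admissible for $r$, and work over an algebraically closed field of odd characteristic. There are a monic $\varphi$ of degree $2e$, a polynomial $\psi$ of degree at most $2e$ with $\psi(0)=0$, and an independent list of $d$ pairs with the following form.
\begin{enumerate}
\item If $e\mid r$, every pair is $(t,\psi(t))$ with $\varphi(t)\ne\varphi(0)$.
\item Otherwise, $d-2$ pairs have this form, and the other two are $(0,1)$ and $(0,-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first case is proved in the Appendix.

In the second case $e\mid r-1$ and $r-1\ge e$. Take the list from the first case for $r-1$. It has $d-2$ pairs and is independent with $s-1$ in place of $s$. Add the pairs $(0,\pm1)$. Their two messages can be prescribed by choosing $G_1(0,z)$ and $G_3(0,z)$, since $s\ge\beta-1$.

Now multiply any triple in $\cP_2(s-1)^3$ by $yz$. The two new messages become zero, and the message of each old pair is multiplied by $tz$. This is a unit modulo $D(t,z)$, because $tD(t,0)=\varphi(t)-\varphi(0)\ne0$. So the old messages can be adjusted arbitrarily without changing the new ones. \hfill$\blacksquare$
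\end{proof}

\begin{proof}[of Theorem~\ref{main}]
Fix $f$ and a helper set $L$. The triple $\bG'(y,z)=\bG(t_f,y,z)$ ranges over all of $\cP_2(s)^3$. Hence the hypothesis of Lemma~\ref{crit} is that the map
\begin{equation}\label{theta}
\big(\bG',(u_h)_{h\in L}\big)\longmapsto\Big(\bx(t_h)\cdot\bG'(t_h,z)+\Delta(t_f,t_h,z)u_h(z)\Big)_{h\in L}
\end{equation}
from $\cP_2(s)^3\times\cP_1(s-\beta)^d$ to $\cP_1(s)^d$ is surjective. This map is defined for all values of the parameters, whether or not (\ref{three}) holds. Its matrix entries are polynomials in the points and in the coefficients of $\bx$. We show that it is surjective at one choice of parameters over the algebraic closure.

Take $\varphi$, $\psi$ and the list from Lemma~\ref{rank}. For $\kappa\ne0$ put
\[
t_f=0,\qquad \bx(t)=\big(t,\ t\varphi(t),\ t\psi(t)+\kappa\big).
\]
The degrees are at most $2e+1=\beta+2$, and $\Delta(0,y,z)=-\kappa D(y,z)$. A helper with $t_h\ne0$ therefore sends $t_h$ times the model message of the pair
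\[
\big(t_h,\ \psi(t_h)+\kappa/t_h\big).
\]
For each listed pair $(t,\psi(t))$ with $t\neq 0$, take $t_h=t$. For the pairs $(0,\pm1)$, if present, take $t_h=\pm\kappa$, which gives $(\pm\kappa,\psi(\pm\kappa)\pm1)$. All these pairs are polynomial in $\kappa$, and at $\kappa=0$ they form the independent list. They remain independent for some $\kappa\ne0$, and there (\ref{theta}) is surjective.

It follows that some minor of (\ref{theta}) of order $d(s+1)$ is a nonzero polynomial over the prime field. Each entry has total degree at most $\max\{s+\beta+3,2\beta+3\}<2k$, so this minor has degree less than $2dk^2$. Each determinant in (\ref{three}) has degree at most $3\beta+9\le3k+3$, and is a nonzero polynomial, as $\bx=(1,t,t^2)$ shows.

Multiply the minors for all $n\binom{n-1}{d}$ choices of $(f,L)$ and the $\binom n3$ determinants. By (\ref{size}), the product has degree less than $|\F|$, so it is nonzero at some point over $\F$. At that point Corollary~\ref{mds} and Lemma~\ref{crit} give the required code. \hfill$\blacksquare$
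\end{proof}

\begin{rem}
For $n=d+1$, the right side of (\ref{size}) is $O(n^4)$. Over a field twice as large as that bound, random parameters succeed with probability at least $1/2$.

Shortening \cite{RSK} lowers $n$, $k$ and $d$ together and preserves $r$ and $\beta$. So $\beta=2e-1$ is available for every $k\le r+e+1$. For instance, $e=\lfloor r/2\rfloor$ is admissible for every $r\ge2$, which gives $l\le r(r-1)$ for all $k\le\lfloor 3r/2\rfloor+1$.
\end{rem}

\section{SYSTEMATIC-LENGTH UPPER BOUNDS}

The field is arbitrary in this section. With $H_j$ as in Lemma~\ref{align}, put $H_A=\sum_{j\in A}H_j$, and define the space of \emph{relations}
\[
R(A)=\Big\{(v_j)_{j\in A}\ :\ v_j\in H_j,\ \sum_{j\in A}v_j=0\Big\}.
\]
Since $H_A\subseteq\F^{r\beta}$, we have
\begin{equation}\label{many}
\dim R(A)=|A|\beta-\dim H_A\ge(|A|-r)\beta .
\end{equation}
A linear map that preserves $H_j$ for all $j\in A$ acts on $R(A)$ coordinatewise. We use this action to bound $\dim R(A)$ from above.

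\subsection{A Tight Bound for Long Codes}

\begin{theorem}\label{long}
For all $k,r,\beta$ with $r>\beta^3$ there is an $n_0$, independent of the field, with the following property. If a stable MSR code with these parameters has $n\ge n_0$ nodes, then
\[
k\le r+\frac{\beta+3}{2}.
\]
\end{theorem}

\begin{proof}
We may assume $k\ge2$. Colour each set $A$ of at most $k-1$ nodes other than $0$ by $\dim H_A\in[0,l]$. By Ramsey's theorem, for large $n$ there is a set $B$ of $k-1$ nodes such that, for $A\subseteq B$, the colour depends only on $|A|$. All sets below lie in $B$.

Write $\nu_m=\dim R(A)$ for $|A|=m$, and put $b_m=\nu_m-\nu_{m-1}$. Then
\[
b_m=\dim(H_i\cap H_A)\qquad(|A|=m-1,\ i\notin A),
\]
so $0=b_1\le b_2\le\dots\le b_{k-1}\le\beta$.

\medskip
\textbf{Claim}: The positive terms of this sequence are distinct.

Otherwise, let $m$ be least with $b_m=b_{m-1}>0$. Take $A$ of size $m-1$, a node $i\notin A$, and a nonzero $v\in H_i\cap H_A$. Write $v=\sum_{j\in A}v_j$ with $v_j\in H_j$. Since $b_m=b_{m-1}$, we also have $v\in H_{A\setminus\{j\}}$ for every $j\in A$. Subtracting the two expressions for $v$ shows that $v_j$ is the $j$-th coordinate of a relation in $R(A)$.

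By the choice of $m$, at most $\beta$ of $b_1,\dots,b_{m-1}$ are positive. Hence there is $J\subseteq A$ with $|J|\le\beta$ and $R(A\setminus J)=0$. Apply Lemma~\ref{align} to $A\cup\{i\}$. Each $\Phi_{\mathbf a}$ maps $H_j$ to itself for $j\in A$, so vanishing on $H_j$ for all $j\in J$ imposes at most $\beta^3<r$ linear conditions on $\mathbf a$. Let $\mathbf a\ne0$ satisfy them.

Then $\Phi_{\mathbf a}$ sends $R(A)$ into $R(A\setminus J)=0$. It therefore kills every coordinate of every relation, and in particular every $v_j$. So $\Phi_{\mathbf a}(v)=0$, contrary to (\ref{inj}).

\medskip
\textbf{Conclusion}: The claim and (\ref{many}) give
\[
(k-1-r)\beta\le\nu_{k-1}\le1+2+\dots+\beta=\frac{\beta(\beta+1)}2,
\]
which is the stated bound. \hfill$\blacksquare$
\end{proof}

\begin{rem}
The claim is analogous to the classical growth of secant defects of a projective variety; see \cite{Zak}. Here the growth is forced by the alignment maps.
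\end{rem}

\subsection{A Bound for Every Length}

\begin{theorem}\label{all}
Every MSR code with $r\ge(\beta+1)^5$ satisfies $k\le r+\beta+1$.
\end{theorem}

\begin{proof}
Restrict the code to $d+1$ nodes, so that it is stable. Suppose that $k-1\ge r+\beta+1$. Put $M=\beta^2+\beta$ and $R_i=R([1,i])$. By (\ref{many}) there is a least $m\le r+\beta+1$ with $\dim R_m\ge M$.

For $j\le i\le m$, let $T_{i,j}\subseteq H_j$ be the projection of $R_i$ to its $j$-th coordinate. These spaces increase with $i$, and $\dim T_{i,i}=\dim R_i-\dim R_{i-1}$. Let $J_i$ be the set of $j<i$ with $T_{i,j}\ne T_{i-1,j}$. Each $j$ belongs to at most $\beta$ of these sets, so $\sum_{i\le m}|J_i|\le m\beta$.

Apply Lemma~\ref{align} to $[1,i]$ and $i$. Since $\dim R_{i-1}<M$, the vectors $\mathbf a$ for which $\Phi_{\mathbf a}$ kills $R_{i-1}$ form a space of dimension at least $r-M^2>0$. Such a map kills $T_{i-1,j}$ for all $j<i$. As $T_{i,i}\subseteq\sum_{j<i}T_{i,j}$, it sends $T_{i,i}$ into $H_{J_i}$. By (\ref{inj}),
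\[
(r-M^2)\dim T_{i,i}\le\beta|J_i| .
\]
Summing over $i\le m$ gives $(r-M^2)M\le(r+\beta+1)\beta^2$. This rearranges to
\[
r\le\beta^2(\beta+1)^3+\beta(\beta+1)<(\beta+1)^5,
\]
a contradiction. \hfill$\blacksquare$
\end{proof}

\subsection{Final Explicit Result}

\begin{theorem}\label{final}
Let $e$ be admissible for $r$, and let $k=r+e+1$ and $d=2k-2-e$. Allow the finite field to be chosen freely for each length.
\begin{enumerate}
\item If $r>(2e-2)^3$, the least $l$ for which stable $\{n,k,d\}$ MSR codes exist for all $n>d$ is exactly $(2e-1)r$.
\item If $r\ge e^5$, then for each $n>d$ the least sub-packetization of an $\{n,k,d\}$ MSR code lies between $er$ and $(2e-1)r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{main} gives both upper bounds. In the first case, $\beta\le2e-2$ would give $k\le r+e+\frac12$ by Theorem~\ref{long}. In the second, $\beta\le e-1$ would give $k\le r+e$ by Theorem~\ref{all}. \hfill$\blacksquare$
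\end{proof}

\subsection{Further Discussions}

The upper bounds on $k$ involve no divisibility condition. The construction does, although for $r\geq 2$ the condition is automatic when $e\le2$.

\begin{question}
For fixed $e\ge3$, do MSR codes with $d=2k-2-e$ and bounded $\beta$ exist for all large $k$?
\end{question}

The length $n_0$ in Theorem~\ref{long} comes from Ramsey's theorem and is very large. For shorter codes a factor below $2$ remains when $r\ge e^5$.

\begin{question}
For fixed $e$ and large $r$, is $\beta\ge2e-1$ already necessary when $n=d+1$?
\end{question}

\section{CONCLUSION}

The range $r<l<r^2$ contains MSR codes with larger systematic-length than any scalar code. For admissible $e$, restricting symmetric polynomials to curves gives $k=r+e+1$ with $\beta=2e-1$, for any number of nodes and with every node repairable. When $r>(2e-2)^3$, this is the exact optimum among long stable linear codes.

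\section{APPENDIX}

We prove the first case of Lemma~\ref{rank}. Write $r=ce$ with $c\ge1$, so that
\[
s=(c+1)e-2,\qquad d=(2c+1)e .
\]

\textbf{Setting}: Let $g(t)=t^e$ if the characteristic does not divide $e$, and $g(t)=t^e+t$ otherwise. Then $g(0)=0$ and $g'\ne0$. Choose a set $E$ of $2c+1$ nonzero elements such that $g-\eta$ and $g+\eta$ have simple roots for every $\eta\in E$, and such that the square matrices $(\eta^j)_{\eta\in E,\,j\in I}$ are invertible for both
\[
I=I^+=\{0,1,\dots,2c\}\quad\text{and}\quad I=I^-=\{-1\}\cup\{1,\dots,2c-1\}\cup\{2c+1\}.
\]
This is possible because both determinants are nonzero Laurent polynomials. Put
\[
\varphi=g^2,\qquad \psi(t)=g(t)+\varepsilon t,
\]
and take the $d$ pairs $(t,\psi(t))$ with $g(t)\in E$. They satisfy $\varphi(t)\ne\varphi(0)$. We show that they are independent for some $\varepsilon$.

Write $Y=g(y)$, $Z=g(z)$ and $Q=(Y-Z)/(y-z)\in\cP_2(e-1)$. Then $D=Q\cdot(Y+Z)$, and $D(t,z)$ has simple roots for each chosen $t$. Put $G=G_1+Y^2G_2$. The model messages amount to the values of $G+\psi(y)G_3$ on the two sets
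\[
\Omega^+=\{(y,z):Y\in E,\ Z=Y,\ z\ne y\},\qquad
\Omega^-=\{(y,z):Y\in E,\ Z=-Y\}.
\]

Both $G$ and $G_3$ are symmetric functions on $\Omega^+$, and there $\psi(y)-\psi(z)=\varepsilon(y-z)$. For $\varepsilon\ne0$, the two message values at $(y,z)$ and $(z,y)$ in $\Omega^+$ are therefore an invertible transform of $G(y,z)$ and $G_3(y,z)$. So it suffices to find $\varepsilon\ne0$ for which
\begin{equation}\label{split}
G|_{\Omega^+},\qquad G_3|_{\Omega^+},\qquad \big(G+(Y+\varepsilon y)G_3\big)\big|_{\Omega^-}
\end{equation}
can be prescribed arbitrarily, the first two being symmetric. The matrix of (\ref{split}) is polynomial in $\varepsilon$. It is therefore enough to prove that (\ref{split}) is surjective at $\varepsilon=0$.

Let $\mathcal A^+$ and $\mathcal A^-$ be the spaces of symmetric and antisymmetric polynomials in $y,z$ of degree at most $e-1$ in each variable. Then $\mathcal A^-=(y-z)\cP_2(e-2)$. The space $\mathcal A^+\oplus\mathcal A^-$ interpolates uniquely on any $e\times e$ grid. If $\sigma\in\cP_2(e-2)$ and $\pi\in\cP_2(c)$, then $\sigma(y,z)\pi(Y,Z)\in\cP_2(s)$.

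\medskip
\textbf{1. The values on $\Omega^+$.}

Fix $\eta\in E$ and a symmetric function on the part of $\Omega^+$ where $Y=\eta$. Multiply it by $y-z$ and extend it by zero on the diagonal. The result is antisymmetric on an $e\times e$ grid, so it is interpolated by an element of $\mathcal A^-$. The original function is thus the restriction of some $\sigma\in\cP_2(e-2)$.

The choices $\pi=(YZ)^i$ and $\pi=(Y+Z)(YZ)^i$ show that $\pi(Y,Y)$ can be any polynomial of degree at most $2c$. In particular it can be the indicator of $\eta$ on $E$. Hence the products $\sigma\pi$ span all symmetric functions on $\Omega^+$, and the first two entries of (\ref{split}) can be prescribed through $G_1$ and $G_3$.

On $\Omega^-$ we have $Q=2Y/(y-z)\ne0$. Let $\mathcal N$ be the space of functions
\[
\frac{G+YG_3}{Q}\bigg|_{\Omega^-}
\]
arising from triples with $G=G_3=0$ on $\Omega^+$. It remains to show that $\mathcal N$ contains every function on $\Omega^-$.

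\medskip
\textbf{2. Multiples of $Q$.}

If $A\in\cP_2(ce-1)$, then $QA$ lies in $\cP_2(s)$ and vanishes on $\Omega^+$. Taking it as $G_1$, as $G_3$ or as $G_2$, with the other two zero, shows that $A$, $YA$ and $Y^2A$ belong to $\mathcal N$. Use
\[
\begin{array}{ll}
A=a\,(YZ)^i, & a\in\mathcal A^+,\ 0\le i\le c-1,\\[2pt]
A=a\,(Y-Z)(YZ)^i,\quad & a\in\mathcal A^-,\ 0\le i\le c-2 .
\end{array}
\]
On $\Omega^-$ these equal $\pm aY^{2i}$ and $\pm2aY^{2i+1}$. We obtain
\begin{equation}\label{step2}
Y^j\mathcal A^+\subseteq\mathcal N\quad(0\le j\le2c),\qquad
Y^j\mathcal A^-\subseteq\mathcal N\quad(j\text{ even},\ 2\le j\le2c-2).
\end{equation}

\textbf{3. The remaining antisymmetric terms.}

Let $\Pi$ be the space of polynomials $\pi_1(Y,Z)+Y^2\pi_2(Y,Z)$ with $\pi_1,\pi_2\in\cP_2(c)$. For $0\le i\le c-1$ and $j\in\{0,1,2\}$, it contains $Y^j(Y+Z)(YZ)^i$. For $j=1$ this follows from $Y(Y+Z)=YZ+Y^2$. These elements vanish when $Z=-Y$. When $Z=Y$, they span $Y,Y^2,\dots,Y^{2c+1}$, which interpolate any function on $E$.

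For each $0\le i\le c+1$, the space $\Pi$ has an element equal to $\pm Y^{2i}$ when $Z=-Y$. It is $(YZ)^i$ for $i\le c$, and $Y^2(YZ)^c$ for $i=c+1$. Correcting it by the elements above, we get $\pi\in\Pi$ with
\[
\pi(\eta,\eta)=0\quad(\eta\in E),\qquad \pi(Y,-Y)=\pm Y^{2i}.
\]
For $\sigma\in\cP_2(e-2)$, take $G_1=\sigma\pi_1$, $G_2=\sigma\pi_2$ and $G_3=0$. Then $G=\sigma\pi$ vanishes on $\Omega^+$, and $G/Q=\pm\frac12(y-z)\sigma Y^{2i-1}$ on $\Omega^-$. Therefore
\begin{equation}\label{step3}
Y^j\mathcal A^-\subseteq\mathcal N\qquad(j\text{ odd},\ -1\le j\le2c+1).
\end{equation}

\textbf{Conclusion}: By (\ref{step2}) and (\ref{step3}), $\mathcal N$ contains $Y^j\mathcal A^+$ for all $j\in I^+$ and $Y^j\mathcal A^-$ for all $j\in I^-$. By the choice of $E$, each of the two sets of powers spans all functions of $Y\in E$. So, for each $\eta\in E$, the space $\mathcal N$ contains $\mathcal A^+\oplus\mathcal A^-$ multiplied by the indicator of $Y=\eta$. The part of $\Omega^-$ where $Y=\eta$ is an $e\times e$ grid. Hence $\mathcal N$ contains every function on $\Omega^-$. \hfill$\blacksquare$

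\end{document}
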